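# Limits of Profile Steering for Reaction-Diffusion PDEs under Stochastic Delay Perturbations: A Brjuno Threshold and a Logarithmic Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which profiles a boundary-controlled reaction-diffusion PDE can approach, in mean square and in long time, when its input delay is an irreducible Markov process with finitely many positive values. Guan, Qi and Diagne studied the zero profile. For other profiles, the answer depends on the arithmetic of the delay values. Suppose that the ratios of the delay differences satisfy the Brjuno condition, as they do for almost every choice of three or more values. Then no causal controller approaches any profile outside a finite-dimensional space, however small the perturbation is. If the condition fails, every $L^2$ profile can be approached, provided that the plant is stable or the spread of the delays is small. In the Brjuno case we also find the exact order of the loss as the size $\delta$ of the perturbation tends to zero, with the other data fixed. The worst-case root-mean-square error over the unit ball of $H_0^1$ has order $1/\log(1/\delta)$, and the approachable profiles span a space whose dimension has order $\sqrt{\log(1/\delta)}$. The lower bounds cover nonlinear controllers that know the whole past of the delay.

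## 1 Introduction

### 1.1 Stabilization and steering of parabolic PDEs with input delay

A reaction-diffusion equation with a constant boundary input delay can be stabilized by a backstepping predictor [1] or by a modal predictor [2]. It can also be steered arbitrarily close to any $L^2$ profile, because the delay only shifts the classical controls of [3,4] in time. Predictor-based stabilization tolerates small time-varying errors in the delay [5,6]. Whether steering tolerates them is a separate question, since it generally requires large, rapidly varying inputs.

### 1.2 Control under random delays

Kong and Bresch-Pietri [7] analyzed predictor feedback for ODEs with a Markov input delay. Guan, Qi and Diagne [8] brought this model to the reaction-diffusion equation. Their main theorem asserts that the controller of [1] remains mean-square stabilizing when the mean-square deviation of the delay from a nominal value is small. Hyperbolic plants with jumping coefficients and a constant delay are treated in [9]. In these works the target is the zero state.

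Controllability has been studied for other kinds of randomness, including Markov-switched ODEs [10], averages of heat equations with random diffusivity [11], and delayed ODEs with additive noise [12]. Arithmetic conditions are known to govern pointwise control of the heat equation [13]. We know of no earlier result that identifies the profiles attainable under a random input delay.

### 1.3 Contributions

We determine how far the robustness studied in [8] extends beyond the zero target. The delay takes the values $\tau_j=\tau_1+\delta\theta_j>0$, and its transition rates are bounded and uniformly irreducible. Let $\mathcal B(\theta)$ be the Brjuno series (4).

- If $\mathcal B(\theta)<\infty$, every profile outside a finite-dimensional space has a positive mean-square error floor, for all causal controllers and every $\delta>0$ (Theorem 1(i)).
- If $\mathcal B(\theta)=\infty$, and the plant is stable or the spread of the delays is small, every profile can be approached, even on every path of the delay (Theorem 1(ii)).
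- If $\mathcal B(\theta)<\infty$ and $\delta\to0$, we obtain matching orders for the worst-case error and for the number of steerable directions (Theorem 2).

The arithmetic enters as follows. An input whose period divides all the delay differences is unaffected by jumps. For incommensurate differences there are only nearly unaffected frequencies. Whether their responses are dense is a Müntz-type question, and the relevant series converges exactly when Brjuno's series [14] does. The lower bound must also exclude feedback that repairs earlier jumps. We do this by a variance estimate that runs backward from the terminal time.

Several ingredients are classical. The entire multiplier in Lemma 4 follows Luxemburg and Korevaar [15], and Lemma 7 is a uniqueness theorem of Levinson type [16]. Writing a function as a sum of finite differences, as in Lemma 5, goes back to Meisters and Schmidt [17]. Lemma 2 is a small-gain argument in the spirit of [5]. The logarithmic upper bound reflects the known exponential cost of approximate control [18]. We do not use the stability theorem of [8].

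Section 2 formulates the problem and builds a tracking controller. Section 3 constructs the test functions used in the lower bounds. Section 4 states and proves the theorems. Section 5 applies them to the plant simulated in [8], and Section 6 concludes.

**Notation.** The norm and inner product of the real space $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a random variable, $|X|_2=(\mathbb EX^2)^{1/2}$. On an interval $I$, $\|a\|_{\mathrm{Lip}\,I}$ is the supremum of $|a|$ plus its Lipschitz constant. For $h\in C^2(\mathbb R)$ vanishing on $(-\infty,0]$,
$$\|h\|_K=\sup_{\sigma\ge0}e^{K\sigma}\big(|h|+|h'|+|h''|\big)(\sigma).$$
Unless stated otherwise, the positive constants $c,C$ depend only on $\lambda,\tau_1,\theta$, the bounds on the transition rates, and an upper bound for $\delta$.

## 2 Boundary Control Design

### 2.1 Problem statement

Let $\lambda\ge0$ and $u_0\in L^2(0,1)$. The plant of [8] is
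$$u_t=u_{xx}+\lambda u,\qquad u(0,t)=0,\qquad u(1,t)=U(t-\tau(t)),\qquad u(\cdot,0)=u_0. \tag{1}$$
We take $U(t)=0$ for $t<0$. The delay is $\tau(t)=\tau_{\xi(t)}$, where $0<\tau_1<\dots<\tau_r$ and $r\ge2$. The process $\xi$ is a right-continuous Markov chain with respect to a filtration $(\mathcal F_t)$, with deterministic generator $(q_{ij}(t))$.

**Assumption 1.** $|q_{ij}(t)|\le q^\star$ for all $i,j,t$.

**Assumption 2.** There are $q_\star>0$ and a strongly connected directed graph on $\{1,\dots,r\}$ such that $q_{ij}(t)\ge q_\star$ for every edge $i\to j$ and all $t$.

Assumption 1 is the rate bound of [8]. Assumption 2 ensures that the delay keeps jumping. Both hold for every constant irreducible generator.

A *causal controller* is any progressively measurable process $U$ with locally integrable paths. It may be nonlinear, time-varying or randomized, and it may use the model and the entire past of $u$ and $\xi$.

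For $n\ge1$ put
$$e_n=\sqrt2\sin n\pi x,\qquad p_n=\lambda-n^2\pi^2,\qquad b_n=\sqrt2(-1)^{n+1}n\pi,$$
and write $f_n=\langle f,e_n\rangle$. Let $e^{t\mathscr A}$ be the semigroup with $e^{t\mathscr A}e_n=e^{p_nt}e_n$. The solution of (1) is defined by
$$u_n(T)=e^{p_nT}u_{0,n}+b_n\int_0^Te^{p_n(T-s)}U(s-\tau(s))\,ds, \tag{2}$$
with $\|u(T)\|=\infty$ if these coefficients are not square summable. Let $M_0$ be the number of $n$ with $p_n\ge0$, and set
$$e_0=-\sum_{p_n\neq0}\frac{b_n}{p_n}e_n,\qquad \mathcal H_M=\operatorname{span}\{e_0,e_1,\dots,e_M\}.$$
When no $p_n$ vanishes, $e_0$ is the steady profile for the input $U\equiv1$.

Write
$$\tau_j=\tau_1+\delta\theta_j,\qquad \delta=\tau_2-\tau_1, \tag{3}$$
so that $\theta_1=0$ and $\theta_2=1$. Define
$$\rho(k)=\max_j\operatorname{dist}(k\theta_j,\mathbb Z),\qquad \mathcal B(\theta)=\sum_{n\ge1}\frac1{n(n+1)}\log\frac1{\min_{1\le k\le n}\rho(k)}\in(0,\infty]. \tag{4}$$
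The *Brjuno condition* is $\mathcal B(\theta)<\infty$. It implies $\rho(k)>0$ for all $k\ge1$.

The least error in reaching a deterministic profile $f\in L^2(0,1)$ at time $T$ is
$$J_T(f)=\inf_U\big(\mathbb E\|u(T)-f\|^2\big)^{1/2}, \tag{5}$$
where the infimum runs over causal controllers. Let $\underline J(f)$ and $\overline J(f)$ be its lower and upper limits as $T\to\infty$. The set of *steerable* profiles is $\mathcal R=\{f:\underline J(f)=0\}$.

**Remark 1.** If all $\theta_j$ are rational, in particular if $r=2$, then $\mathcal B=\infty$. For $r\ge3$, almost every $\theta$ satisfies $\inf_k k^2\rho(k)>0$, and so $\mathcal B<\infty$. Now let $r=3$ and let $\theta_3$ be irrational, with continued fraction denominators $n_m$. For $n_m\le n<n_{m+1}$, the minimum in (4) lies between $1/(2n_{m+1})$ and $1/n_{m+1}$. Since $n_m$ grows at least geometrically, $\mathcal B<\infty$ is equivalent to the usual condition $\sum_m n_m^{-1}\log n_{m+1}<\infty$.

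### 2.2 Tracking controller

**Lemma 1.** Let $M\ge1$ and $\alpha_1,\dots,\alpha_M\in\mathbb R$. There is $\gamma\in C^1(\mathbb R)$, supported in $[0,1]$, such that
$$\int_0^1\gamma(t)e^{-p_n(t+\tau_1)}dt=\alpha_n\quad(n\le M),\qquad \|\gamma\|_\infty+\|\gamma'\|_\infty\le e^{CM^2}\max_n|\alpha_n|.$$

The proof is in Appendix A. Let $\gamma_M$ correspond to $\alpha_n\equiv1$, and let $\gamma_0=0$. Given a bounded deterministic feedforward $U^\circ$ that vanishes for $t<0$, we use
$$U=U^\circ-\gamma_M*d,\qquad d(t)=u(1,t)-U(t-\tau_1), \tag{6}$$
with $d=0$ for $t<0$. Since $d(t)$ depends on $U$ only up to time $t-\tau_1$, this defines a causal controller by steps. Let $u^\circ$ be the solution of (1) with input $U^\circ$ and constant delay $\tau_1$.

**Lemma 2.** Let $M\ge0$ and $0<\beta<-p_{M+1}$ satisfy
$$(\tau_r-\tau_1)\|\gamma_M'\|_\infty e^{\beta(\tau_r+1)}\le\tfrac12. \tag{7}$$
Suppose that $|U^\circ(t-\tau_j)-U^\circ(t-\tau_1)|\le\varepsilon+Be^{-\beta t}$ for all $j$ and $0\le t\le T$. Then, on every path,
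$$\|u(T)-u^\circ(T)\|\le C_{M,\beta}(\varepsilon+Be^{-\beta T}),$$
where $C_{M,\beta}$ depends only on $\lambda,\tau_1,M,\beta$.

**Proof.** By (6) and the mean value theorem,
$$|d(t)|\le\varepsilon+Be^{-\beta t}+(\tau_r-\tau_1)\|\gamma_M'\|_\infty\sup_{[t-\tau_r-1,\,t-\tau_1]}|d|.$$
Induction over intervals of length $\tau_1$, using (7), gives $|d(t)|\le2(\varepsilon+Be^{-\beta t})$.

The difference $u-u^\circ$ is the response from rest to the boundary value $d-(\gamma_M*d)(\cdot-\tau_1)$. Its $n$th coefficient is the convolution of $d$ with
$$b_ne^{p_n\sigma}\Big(1-\int_0^{\max(\sigma-\tau_1,0)}\gamma_M(t)e^{-p_n(t+\tau_1)}dt\Big).$$
For $n\le M$ this kernel vanishes when $\sigma\ge\tau_1+1$, which gives the required bound. For $n>M$, (2) bounds the coefficient by a constant times $|b_n|(|p_n|-\beta)^{-1}(\varepsilon+Be^{-\beta T})$. These numbers are square summable. ∎

Define $\Delta_\star=1/(2\|\gamma_{M_0}'\|_\infty)>0$. It depends only on $\lambda$ and $\tau_1$, and it is infinite when $\lambda<\pi^2$. If $\tau_r-\tau_1<\Delta_\star$, then (7) holds with $M=M_0$ and all small $\beta>0$.

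**Proposition 1.** Let (7) hold with $M=M_0$ and $0<\beta<-p_{M_0+1}$. Let $u^*$ be a bounded smooth solution of the first two equations in (1) for $t\le0$. Suppose that $v(t)=u^*(1,t)$ satisfies $|v(t-\delta\theta_j)-v(t)|\le\varepsilon$ for all $j$ and $t\le0$. Then a controller of the form (6) gives
$$\|u(T)-u^*(\cdot,0)\|\le C_{M_0,\beta}\,\varepsilon+o(1)\qquad(T\to\infty),$$
uniformly over the paths of the delay.

**Proof.** Take $U^\circ(t)=v(t+\tau_1-T)\mathbf 1_{[0,T-\tau_1]}(t)+\gamma(t)$. The function $u^\circ(t)-u^*(t-T)$ starts from $u_0-u^*(-T)$ and has boundary value $\gamma(t-\tau_1)-v(t-T)\mathbf 1_{[0,\tau_1)}(t)$. By Lemma 1, choose $\gamma$ so that its first $M_0$ coefficients vanish at time $\tau_1+1$, with $\gamma=0$ if $M_0=0$.

All these data are bounded uniformly in $T$, so $u^\circ(T)\to u^*(\cdot,0)$. The input differences in Lemma 2 are uniformly bounded, and they are at most $\varepsilon$ for $t\ge\tau_r+1$. Lemma 2 therefore applies with $B$ independent of $T$. ∎

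## 3 Small Divisors and Test Functions

For $A>0$, the nearly resonant frequencies are indexed by
$$\mathcal Z_A=\{k\ge1:\rho(k)\le e^{-A\sqrt k}\}.$$

**Lemma 3.** Let $A>0$.

(a) If $\mathcal B(\theta)<\infty$, then $\sum_{k\in\mathcal Z_A}k^{-1/2}<\infty$.

(b) If $\mathcal B(\theta)=\infty$, then $\mathcal Z_A$ has a subset on which $\sum k^{-1/2}=\infty$ and the numbers $\sqrt k$ are at least $1/3$ apart.

The proof is in Appendix B.

For $\varphi\in L^2(0,1)$, let $y_\varphi(\sigma)=\sum_nb_n\varphi_ne^{p_n\sigma}$ for $\sigma>0$, and $y_\varphi(\sigma)=0$ otherwise. Thus $y_\varphi(\sigma)=-\partial_x(e^{\sigma\mathscr A}\varphi)(1)$ for $\sigma>0$. With $z^2=s-\lambda$, the function $\sinh(zx)/\sinh z$ has coefficients $b_n/(s-p_n)$. Hence
$$\hat y_\varphi(s):=\sum_n\frac{b_n\varphi_n}{s-p_n}=\frac{F_\varphi(z)}{\sinh z},\qquad F_\varphi(z)=\int_0^1\varphi(x)\sinh(zx)\,dx. \tag{8}$$
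If $\varphi_n=0$ for $n\le M_0$, then $\hat y_\varphi$ is the Laplace transform of $y_\varphi$ on $\operatorname{Re}s\ge0$, and $\hat y_\varphi(0)=\langle\varphi,e_0\rangle$.

Put $\omega_k=2\pi k/\delta$. For $k\ge1$ let $z_k=\sqrt{i\omega_k-\lambda}$ be the principal root. Then $|z_k|\ge\sqrt{\omega_k}$. Also, $\operatorname{Re}z_k$ is bounded away from zero and is at least $\sqrt{\pi k/\delta}-\sqrt\lambda$.

Let $\varphi$ be supported in $[0,1-\eta]$, and let $m\le2$. The method of images, the series for $y_\varphi$, and (8) give, respectively,
$$|y_\varphi^{(m)}(\sigma)|\le C_\eta\|\varphi\|e^{-\eta^2/(8\sigma)}\qquad(0<\sigma\le1), \tag{9}$$
$$|y_\varphi^{(m)}(\sigma)|\le C\|\varphi\|\sum_{n>N}n^5e^{p_n\sigma}\qquad\text{if }\varphi_1=\dots=\varphi_N=0, \tag{10}$$
$$|\hat y_\varphi(i\omega_k)|\le C\|\varphi\|e^{-\eta\sqrt{\pi k/\delta}}. \tag{11}$$
In particular, $\|y_\varphi\|_K<\infty$ when $\varphi_1=\dots=\varphi_N=0$ and $K\le-p_{N+1}$.

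For any $\varphi$ with $y_\varphi$ continuous on $\mathbb R$, and whenever $u(T)\in L^2$,
$$X_\varphi:=\langle u(T)-e^{T\mathscr A}u_0,\varphi\rangle=\int_0^Ty_\varphi(T-s)U(s-\tau(s))\,ds. \tag{12}$$
To see this, sum (2) against the coefficients of $e^{\epsilon\mathscr A}\varphi$ and let $\epsilon\downarrow0$.

For the rest of this section assume $\mathcal B(\theta)<\infty$. A *test function* is a function $\varphi\perp\mathcal H_{M_0}$ that vanishes near $x=1$ and satisfies
$$S(\varphi):=\sum_{k\ge1}\frac{k^2|\hat y_\varphi(i\omega_k)|}{\rho(k)}<\infty. \tag{13}$$

**Lemma 4.** (a) For every $M\ge M_0$, the test functions orthogonal to $\mathcal H_M$ are dense in $\mathcal H_M^\perp$.

(b) Let $\delta$ be sufficiently small. For every $\varphi\perp\mathcal H_{M_0}$ supported in $[0,1/2]$, there is a test function $\tilde\varphi$ supported in $[0,3/4]$ such that
$$\tilde\varphi_n=m_n\varphi_n,\qquad |m_n|\le1,\qquad |1-m_n|\le Cn\sqrt\delta,\qquad S(\tilde\varphi)\le C\|\varphi\|e^{-1/(16\sqrt\delta)}.$$

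**Proof.** Let $\mathcal Z\subset\mathcal Z_A$. By Lemma 3(a), $\kappa=\sum_{k\in\mathcal Z}|z_k|^{-1}$ is finite. Define the even entire function
$$\Phi(z)=\prod_{k\in\mathcal Z}\Big(1-\frac{z^2}{z_k^2}\Big)\Big(1-\frac{z^2}{\bar z_k^2}\Big)\Big(\frac{\sinh(\sqrt3z/|z_k|)}{\sqrt3z/|z_k|}\Big)^4.$$
We have $\sin^{-2}x\ge x^{-2}+1/3$. For $|x|\ge\pi$ this is immediate. For $|x|<\pi$ it follows from $\sin^{-2}x=\sum_{m\in\mathbb Z}(x+m\pi)^{-2}$ and convexity. So the $k$th term of the product has modulus at most one on the imaginary axis. Its exponential type is $4\sqrt3/|z_k|<7/|z_k|$. The Phragmén–Lindelöf principle and Bernstein's inequality [19] give
$$|\Phi(z)|\le e^{7\kappa|\operatorname{Re}z|},\qquad |1-\Phi(in\pi)|\le7\pi\kappa n.$$

Let $\varphi$ be supported in $[0,1-2\eta]$, and suppose $7\kappa\le\eta$. The function $\Phi F_\varphi$ is odd, real on the real axis, square integrable on the imaginary axis, and of exponential type at most $1-\eta$. By the Paley–Wiener theorem it equals $F_{\tilde\varphi}$ for a real $\tilde\varphi$ supported in $[0,1-\eta]$. Thus
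$$\tilde\varphi_n=\Phi(in\pi)\varphi_n,\qquad \hat y_{\tilde\varphi}(s)=\Phi(z)\hat y_\varphi(s).$$
It follows that $\hat y_{\tilde\varphi}(i\omega_k)=0$ for $k\in\mathcal Z$, and that $\varphi\perp\mathcal H_{M_0}$ implies $\tilde\varphi\perp\mathcal H_{M_0}$. If $A\le\eta/\sqrt\delta$, then (11) gives
$$\frac{|\hat y_{\tilde\varphi}(i\omega_k)|}{\rho(k)}\le C\|\varphi\|e^{-(\eta/2)\sqrt{k/\delta}}\qquad(k\notin\mathcal Z_A). \tag{14}$$

For (a), take $A=\eta/\sqrt\delta$ and $\mathcal Z=\mathcal Z_A\cap(k_0,\infty)$. As $k_0\to\infty$, we have $\kappa\to0$ and $\tilde\varphi\to\varphi$ in $L^2$. Also $S(\tilde\varphi)<\infty$ by (14). Hence the functions that vanish near $1$ and satisfy (13) form a dense subspace. A dense subspace meets every closed subspace of finite codimension in a dense subset, which proves (a).

For (b), take $\delta\le1$, $A=\eta=1/4$ and $\mathcal Z=\mathcal Z_{1/4}$. Then $\kappa\le C\sqrt\delta$. The bound on $S$ follows from (14) and $2\sqrt{k/\delta}\ge\sqrt k+1/\sqrt\delta$. ∎

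**Lemma 5.** For every test function $\varphi$ there are $h_2,\dots,h_r\in C^2(\mathbb R)$, vanishing on $(-\infty,0]$, such that
$$y_\varphi(\sigma)=\sum_{j=2}^r\big[h_j(\sigma-\delta\theta_j)-h_j(\sigma)\big]. \tag{15}$$
For every $K>0$ they satisfy
$$N_K(\varphi):=\|y_\varphi\|_K+\sum_j\|h_j\|_K\le C\Big(1+\frac1{K\delta}\Big)\Big(\|y_\varphi\|_K+\delta^{-3}e^{(2+\theta_r)K\delta}S(\varphi)\Big). \tag{16}$$

**Proof.** Since $\hat y_\varphi(0)=0$, the $\delta$-periodization of $y_\varphi$ is
$$Y(\sigma)=\sum_{m\in\mathbb Z}y_\varphi(\sigma+m\delta)=\frac1\delta\sum_{k\ne0}\hat y_\varphi(i\omega_k)e^{i\omega_k\sigma}.$$
Choose $j(k)=j(-k)\ge3$ attaining the maximum in $\rho(|k|)$, and put
$$H_j(\sigma)=\frac1\delta\sum_{k:\,j(k)=j}\frac{\hat y_\varphi(i\omega_k)}{e^{-2\pi ik\theta_j}-1}e^{i\omega_k\sigma}.$$
The denominators have modulus at least $4\rho(|k|)$. So $H_j$ is real and $C^2$, with $|H_j^{(m)}|\le C\delta^{-1-m}S(\varphi)$ for $m\le2$. Moreover, $Y=\sum_{j\ge3}[H_j(\cdot-\delta\theta_j)-H_j]$.

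Fix a smooth $\zeta$ supported in $[0,2]$ with $\sum_m\zeta(\cdot+m)=1$. For $j\ge3$ set $h_j(\sigma)=\zeta(\sigma/\delta)H_j(\sigma)$, whose periodization is $H_j$. Then
$$w=y_\varphi-\sum_{j\ge3}\big[h_j(\cdot-\delta\theta_j)-h_j\big]$$
vanishes on $(-\infty,0]$ and has zero periodization. Therefore $h_2(\sigma)=\sum_{m\ge1}w(\sigma+m\delta)$ vanishes on $(-\infty,0]$ and satisfies $h_2(\cdot-\delta)-h_2=w$. This proves (15).

The functions $h_j$ with $j\ge3$, and their shifts in (15), are supported in $[0,(2+\theta_r)\delta]$. Their $C^2$ norms are at most $C\delta^{-3}S(\varphi)$. Finally, $\|h_2\|_K\le\|w\|_K/(e^{K\delta}-1)$. This proves (16). ∎

Introduce the actuator mismatches
$$D_j(s)=U(s-\tau_j)-U(s-\tau_1).$$
They vanish for $s<\tau_1$, and $U(s-\tau(s))=U(s-\tau_1)+D_{\xi(s)}(s)$. Whenever (15) holds with continuous $h_j$ vanishing on $(-\infty,0]$, a change of variables in (12) gives
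$$X_\varphi=\int_0^T\Big[y_\varphi(T-s)D_{\xi(s)}(s)+\sum_jh_j(T-s)D_j(s)\Big]ds. \tag{17}$$
A test function therefore sees the input only through its mismatches.

## 4 Steerability Analysis

**Theorem 1.** Consider (1) under Assumptions 1 and 2, with any $u_0\in L^2(0,1)$.

(i) If $\mathcal B(\theta)<\infty$, there is a finite $M$, independent of $u_0$, such that $\underline J(f)>0$ for every $f\notin\mathcal H_M$.

(ii) Let $\mathcal B(\theta)=\infty$ and $\tau_r-\tau_1<\Delta_\star$; the latter is no restriction when $\lambda<\pi^2$. For every $f\in L^2(0,1)$, every $\varepsilon>0$ and all large $T$, a controller of the form (6) gives $\|u(T)-f\|\le\varepsilon$ on every path.

In particular, when $\tau_r-\tau_1<\Delta_\star$, all profiles are steerable if and only if the Brjuno condition fails.

**Theorem 2.** Fix $\lambda$, $\tau_1$, a chain satisfying Assumptions 1 and 2, and $\theta$ with $\mathcal B(\theta)<\infty$. Let $\mathcal U=\{f\in H_0^1(0,1):\|f'\|\le1\}$. For all sufficiently small $\delta$ and every $u_0$,
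$$\frac c{\log(1/\delta)}\le\sup_{f\in\mathcal U}\underline J(f)\le\sup_{f\in\mathcal U}\overline J(f)\le\frac C{\log(1/\delta)}, \tag{18}$$
$$c\sqrt{\log(1/\delta)}\le\dim\operatorname{span}\mathcal R\le C\sqrt{\log(1/\delta)}. \tag{19}$$

For the lower bounds on the error, we show that a small terminal error forces the mismatches to be small in a weak norm. We begin with a window of length $\tau_1$, in which feedback cannot yet act. Put $\ell=\tau_1/2$.

**Lemma 6.** Let $t\ge2\ell$ and $W=[t-2\ell,t]$. Let $g_1=0$, and let $g_2,\dots,g_r$ be $\mathcal F_{t-2\ell}$-measurable random elements of $L^1(W)$. Set
$$G_j(s)=\int_s^tg_j,\qquad \Theta^2=\sum_j\mathbb E\int_{t-\ell}^tG_j(s)^2ds.$$

(a) For every deterministic, nowhere vanishing Lipschitz function $a$ on $W$, and every $\mathcal F_{t-2\ell}$-measurable $Y$,
$$\Theta\le C\|1/a\|_{\mathrm{Lip}\,W}\,\Big|\int_Wa(s)g_{\xi(s)}(s)\,ds-Y\Big|_2.$$

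(b) If $\Theta<\infty$, there is a deterministic $t'\in[t-\ell,t-\ell/2]$ such that, for all $i,j$ and all deterministic Lipschitz $a$,
$$\Big|\int_{t'}^ta(s)\mathbf 1_{\{\xi(s)=i\}}g_j(s)\,ds\Big|_2\le C\|a\|_{\mathrm{Lip}[t',t]}\,\Theta.$$

**Proof.** (a) With $\tilde G_j(s)=\int_s^tag_j$, integration by parts gives
$$G_j(s)=\frac{\tilde G_j(s)}{a(s)}+\int_s^t(1/a)'\tilde G_j.$$
It therefore suffices to treat $a=1$.

Condition on $\mathcal F_{t-2\ell}$, so that the $g_j$ and $Y$ are fixed. Let $V$ be the conditional second moment of $I=\int_Wg_{\xi(s)}(s)ds-Y$. Fix an edge $i\to j$ of the graph, and a path of $m\le r-1$ edges from $\xi(t-2\ell)$ to $i$.

Let $I(\mathbf s)$ be the value of $I$ when the chain follows this path at times $\mathbf s=(s_1<\dots<s_m)$ in $(t-2\ell,t-\ell)$ and makes no other jump in $W$. Let $I(\mathbf s,s)$ be the value when it makes one further jump, to $j$, at time $s\in(t-\ell,t)$. Then
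$$I(\mathbf s,s)-I(\mathbf s)=G_j(s)-G_i(s).$$
Both families of trajectories have density at least $c_0=\min(1,q_\star)^re^{-2\ell q^\star}$ with respect to their jump times. For $m=0$, the first family is a single trajectory with at least this probability. Squaring and integrating gives
$$\frac{\ell^m}{m!}\int_{t-\ell}^t(G_j-G_i)^2ds\le\frac{2(1+\ell)}{c_0}V.$$
Since $G_1=0$ and every state can be reached from $1$, the triangle inequality gives $\sum_j\int_{t-\ell}^tG_j^2\le CV$. Taking expectations proves (a).

(b) Choose $t'\in[t-\ell,t-\ell/2]$ with $\sum_j\mathbb EG_j(t')^2\le2\Theta^2/\ell$. Integration by parts bounds the modulus of the integral by
$$\|a\|_{\mathrm{Lip}[t',t]}\Big(|G_j(t')|+\int_{t'}^t|G_j|+\sum_{s}|G_j(s)|\Big),$$
where the sum runs over the jump times in $(t',t]$. Given $\mathcal F_{t-2\ell}$, these times can be realized by thinning a Poisson process of rate $q^\star$. The conditional second moment of the sum is therefore at most $q^\star\int_{t'}^tG_j^2+(q^\star\int_{t'}^t|G_j|)^2$. This proves (b). ∎

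**Proposition 2.** Let $\mathcal B(\theta)<\infty$. There are $K\ge c$ and $C_0$, independent of $T,U,f,u_0$, such that every test function with $\|y_\varphi\|_K<\infty$ satisfies
$$|\langle f-e^{T\mathscr A}u_0,\varphi\rangle|\le\big(\|\varphi\|+C_0N_K(\varphi)\big)\big(\mathbb E\|u(T)-f\|^2\big)^{1/2}. \tag{20}$$
For sufficiently small $\delta$, one can take $C_0\le C$ and $K\le C\log(1/\delta)$.

**Proof.** In Steps 1–3 the constants may depend on $\delta$. Step 4 tracks this dependence. Write $\mathcal E=(\mathbb E\|u(T)-f\|^2)^{1/2}$, and assume that it is finite.

*Step 1: two probes.* Lemma 6(a) needs a kernel that does not vanish on the window. For windows near the terminal time we use $\varphi^{(1)}=e_1/b_1-e_2/b_2$. Its kernel is $y^{(1)}(\sigma)=e^{p_1\sigma}-e^{p_2\sigma}$ for $\sigma\ge0$. It satisfies (15), and hence (17), with $h_2=-\sum_{m\ge0}y^{(1)}(\cdot-m\delta)$ and $h_j=0$ for $j\ge3$.

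For earlier windows we use a nonzero test function $\varphi^{(2)}$, which exists by Lemma 4. Let $y^{(2)}$ be its kernel and $n$ the index of its first nonzero coefficient. Set
$$\mu=-p_n>0,\qquad \chi(\sigma)=\min(\sigma,1)e^{-\mu\sigma}.$$
As $\sigma\to\infty$, the function $e^{\mu\sigma}y^{(2)}(\sigma)$ tends to $b_n\varphi_n^{(2)}\ne0$ and its derivative tends to zero. So $\|\chi/y^{(2)}\|_{\mathrm{Lip}[\sigma_0,\infty)}<\infty$ for some $\sigma_0\ge1$.

For $K\ge\mu$ and integers $k\ge0$,
$$\|h/\chi\|_{\mathrm{Lip}[k\ell/2,\infty)}\le C_{\mu,\ell}\,e^{-(K-\mu)k\ell/2}\|h\|_K. \tag{21}$$
For $k\ge1$ this follows by differentiation. For $k=0$ we also use $h(\sigma)/\sigma=\int_0^1h'(s\sigma)ds$. Inequality (21) applies to the kernels of $\varphi^{(2)}$, because $N_\mu(\varphi^{(2)})<\infty$ by (16).

For the first probe, $y^{(1)}(\sigma)/\sigma$ is smooth and positive on $[0,\sigma_0+2\ell]$. The corresponding $h_2$ is locally Lipschitz and equals $-y^{(1)}$ on $[0,\delta]$.

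Given $\sigma\ge0$, select $\varphi^{(1)}$ if $\sigma\le\sigma_0$, and $\varphi^{(2)}$ otherwise. We have shown that there are $L,\Lambda$, independent of $\sigma$, such that the selected probe has norm at most $L$ and its kernels satisfy
$$\|\chi/y\|_{\mathrm{Lip}[\sigma,\sigma+2\ell]}\le L,\qquad \|y/\chi\|_{\mathrm{Lip}[0,\sigma]}+\sum_j\|h_j/\chi\|_{\mathrm{Lip}[0,\sigma]}\le\Lambda. \tag{22}$$

*Step 2: backward induction.* Set $g_j(s)=\chi(T-s)D_j(s)$. On any window $[t-2\ell,t]$ these functions are $\mathcal F_{t-2\ell}$-measurable, because all delays are at least $2\ell$.

Put $t_0=T$. While $t_k\ge2\ell$, let $\Theta_k$ be the quantity in Lemma 6 for $W_k=[t_k-2\ell,t_k]$. We show that it is finite, and then take $t_{k+1}$ from Lemma 6(b).

Let $\psi$ be the probe selected for $\sigma=T-t_k$. Split (17) as
$$X_\psi=Y_k+\int_{W_k}(y/\chi)(T-s)\,g_{\xi(s)}(s)\,ds+R_k.$$
Here $Y_k$ collects the integral over $[0,t_k-2\ell]$ and the $h_j$ terms over $W_k$, so it is $\mathcal F_{t_k-2\ell}$-measurable. The remainder $R_k$ is the integral over $[t_k,T]$. It contains every reaction of the controller to the jumps in $W_k$.

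Apply Lemma 6(b) on the intervals $[t_{i+1},t_i]$ with $i<k$. Together with (22), it gives $|R_k|_2\le C\Lambda\sum_{i<k}\Theta_i$. Also, $X_\psi$ differs from the constant $\langle f-e^{T\mathscr A}u_0,\psi\rangle$ by at most $L\mathcal E$ in the norm $|\cdot|_2$. Lemma 6(a) now yields
$$\Theta_k\le CL^2\mathcal E+CL\Lambda\sum_{i<k}\Theta_i.$$
By induction,
$$\Theta_k\le CL^2\,\Gamma^k\mathcal E,\qquad \Gamma=1+CL\Lambda. \tag{23}$$

*Step 3: the test function.* Set $K=\mu+(2/\ell)\log(2\Gamma)$. The construction stops at some $t_k<2\ell=\tau_1$, and all $D_j$ vanish before that time. Since $T-t_k\ge k\ell/2$, we obtain from (17), Lemma 6(b), (21) and (23) that
$$|X_\varphi|_2\le C\,C_{\mu,\ell}\,N_K(\varphi)\sum_k(2\Gamma)^{-k}\Theta_k\le C_0N_K(\varphi)\,\mathcal E.$$
Here $C_0$ does not depend on $\Lambda$. The identity $\langle f-e^{T\mathscr A}u_0,\varphi\rangle=X_\varphi-\langle u(T)-f,\varphi\rangle$ gives (20).

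*Step 4: small $\delta$.* Fix a nonzero $\varphi^\circ\perp\mathcal H_{M_0}$ supported in $[0,1/2]$, and take $\varphi^{(2)}=\tilde\varphi^\circ$ from Lemma 4(b). For small $\delta$, its first nonzero coefficient has the same index as that of $\varphi^\circ$ and at least half the size. None of its coefficients exceeds the corresponding one of $\varphi^\circ$ in modulus. Thus $\mu$, $\sigma_0$ and $L$ can be chosen independently of $\delta$.

By (9), (10) and (16), $N_\mu(\varphi^{(2)})\le C/\delta$. For the first probe, $\|h_2\|_{\mathrm{Lip}[0,\sigma_0]}\le C/\delta$ and $\|1/\chi\|_{\mathrm{Lip}[\delta,\sigma_0]}\le C/\delta^2$. Hence $\Lambda\le C\delta^{-3}$, which gives $K\le C\log(1/\delta)$ and $C_0\le C$. ∎

The positive part of Theorem 1 uses the following lemma, proved in Appendix C.

**Lemma 7.** Let $G\not\equiv0$ be analytic in $\operatorname{Re}z>0$, with $|G|\le1$. There is $A_G>0$ with the following property. If a sequence $(w_m)$ satisfies
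$$|\arg w_m|\le\pi/3,\qquad |w_m|\ge1,\qquad \inf_m\big(|w_{m+1}|-|w_m|\big)>0,\qquad |G(w_m)|\le e^{-A_G|w_m|},$$
then $\sum_m|w_m|^{-1}<\infty$.

**Proof of Theorem 1.** (i) Take $K$ from Proposition 2, and let $M=\lfloor\sqrt{K+\lambda}/\pi\rfloor$. Then $p_{M+1}<-K$. Every test function $\varphi\perp\mathcal H_M$ has $N_K(\varphi)<\infty$, by (9), (10) and (16). It also satisfies $\langle e^{T\mathscr A}u_0,\varphi\rangle\to0$.

If $\underline J(f)=0$, then (20) gives $\langle f,\varphi\rangle=0$ for all these $\varphi$. By Lemma 4(a), $f\in\mathcal H_M$.

(ii) For a finitely supported complex sequence $(c_k)_{k\ge1}$, consider the periodic solution
$$u^*(x,t)=\operatorname{Re}\sum_kc_k\frac{\sinh(z_kx)}{\sinh z_k}e^{i\omega_kt}. \tag{24}$$
Its boundary value satisfies $|v(t-\delta\theta_j)-v(t)|\le2\pi\sum_k|c_k|\rho(k)$. By Proposition 1, it suffices to show that, for every $\varepsilon>0$, the convex set
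$$\mathcal C_\varepsilon=\Big\{u^*(\cdot,0):\ \sum_k|c_k|\rho(k)\le\varepsilon\Big\}$$
is dense in $L^2(0,1)$.

Suppose that it is not. By Hahn–Banach, there is a unit vector $\varphi$ such that $\langle\cdot,\varphi\rangle$ is bounded above on $\mathcal C_\varepsilon$. Taking one nonzero $c_k$ at a time gives $|\hat y_\varphi(i\omega_k)|\le C'\rho(k)$ for some $C'$ and all $k$, including those with $\rho(k)=0$.

The function $G(z)=e^{-z}F_\varphi(z)$ is not identically zero, and it is bounded by one in the right half-plane. By (8), $|G(z_k)|\le C'\rho(k)$. Moreover, $|z_k|=\sqrt{2\pi k/\delta}+o(1)$ and $\arg z_k\to\pi/4$. For large $A$ we therefore have $|G(z_k)|\le e^{-A_G|z_k|}$ for all $k\in\mathcal Z_A$. The subset in Lemma 3(b), with finitely many terms removed, contradicts Lemma 7. ∎

**Proof of Theorem 2.** *Lower bound in (18).* Let $N=\lceil C_1\log(1/\delta)\rceil$. Choose $C_1\ge128$ large enough that $N\ge K$ and $N^2\ge K+\lambda$ for small $\delta$.

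The span of the functions $\sin(2\pi mx)\mathbf 1_{[0,1/2]}(x)$, $1\le m\le N+2$, contains a unit vector $\varphi\perp\mathcal H_N$. It belongs to $H_0^1$ and satisfies $\|\varphi'\|\le2\pi(N+2)$. Take the target $f=\varphi/\|\varphi'\|\in\mathcal U$, and take $\tilde\varphi$ from Lemma 4(b). For small $\delta$,
$$\|\tilde\varphi-\varphi\|\le C\sqrt\delta\,\|\varphi'\|\le\tfrac12,\qquad\text{so}\qquad \langle f,\tilde\varphi\rangle\ge\frac1{4\pi(N+2)}.$$

To bound $\|y_{\tilde\varphi}\|_K$, use (9) with $\eta=1/4$ for $\sigma\le1/N$. For $\sigma\ge1/N$, use (10) and the inequality $p_n+K\le-8n^2$, valid for $n>N$. This gives
$$\|y_{\tilde\varphi}\|_K\le Ce^{-N/128}+C\sum_{n>N}n^5e^{-8n}\le C\delta.$$
By (16) and Lemma 4(b), $N_K(\tilde\varphi)\le C$. Letting $T\to\infty$ in (20) gives $\underline J(f)\ge c/N$.

*Upper bound in (18).* Extend $f\in\mathcal U$ to an odd function. Let $P$ be the $L^2$ projection of $w\mapsto f(\operatorname{arsinh}w)$ onto the polynomials of degree at most $N$ on $[-\sinh1,\sinh1]$. The polynomial $P$ is odd. The Legendre expansion shows that its coefficients are at most $e^{CN}$, and that the projection error is at most $C/N$ because the function is bounded in $H^1$. Hence
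$$P(\sinh x)=\sum_{m=1}^Nc_m\sinh mx,\qquad \sum_m|c_m|\le e^{CN},\qquad \|f-P(\sinh\cdot)\|\le C/N.$$

The solution $u^*=\sum_mc_me^{(\lambda+m^2)t}\sinh mx$ is bounded for $t\le0$, and its boundary value satisfies $|v'|\le e^{C_2N}$ there. For small $\delta$, (7) holds with $M=M_0$ and $\beta=-p_{M_0+1}/2$. Proposition 1 gives $\overline J(f)\le C/N+C\delta e^{C_2N}$. Take $N=\lfloor\log(1/\delta)/(2C_2)\rfloor$.

*Upper bound in (19).* The proof of Theorem 1(i) gives $\mathcal R\subset\mathcal H_M$ with $M\le\sqrt{K+\lambda}/\pi$. By Proposition 2, $K\le C\log(1/\delta)$.

*Lower bound in (19).* Let $M=\lfloor c_1\sqrt{\log(1/\delta)}\rfloor$, which exceeds $M_0$ for small $\delta$. Let $\beta=-(p_M+p_{M+1})/2$. By Lemma 1, the left side of (7) is at most $\delta e^{CM^2}$. So (7) holds when $c_1$ and $\delta$ are small.

Let $f\in\operatorname{span}\{e_1,\dots,e_M\}$. Take $U^\circ$ from Lemma 1 with $\alpha_n=(e^{-p_nT}f_n-u_{0,n})/b_n$. For $T\ge\tau_1+1$, the first $M$ coefficients of $u^\circ(T)$ equal those of $f$. As $T\to\infty$ we have $\|U^\circ\|_\infty=O(e^{-p_MT})$, so the remaining part of $u^\circ(T)$ is $O(e^{(p_{M+1}-p_M)T})$.

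Lemma 2 applies with $\varepsilon=0$ and $B=O(e^{-p_MT})$. It gives $\|u(T)-u^\circ(T)\|=O(e^{(p_{M+1}-p_M)T/2})$. Both errors tend to zero, so $f\in\mathcal R$. ∎

**Remark 2.** For any nominal delay $\tau_0\in[\tau_1,\tau_r]$, the deviation $\mathbb E|\tau_0-\tau(t)|^2$ used in [8] is at most $\varepsilon=(\delta\theta_r)^2$. In these terms, the worst-case mean-square error in (18) has order $1/\log^2(1/\varepsilon)$, so no controller makes it as small as a power of $\varepsilon$. When $u_0=0$, inequality (20) shows that the lower bounds on the error hold at every horizon $T$.

## 5 Example

The simulation in [8] uses $\lambda=11$, the delays $(0.3,0.4,0.5,0.6,0.7)$, and a constant generator whose off-diagonal entries are all positive. We compare it with the plant in which $0.7$ is replaced by $1/\sqrt2\approx0.707$.

For the modified plant, $\theta_5=5\sqrt2-3$ is a quadratic irrational. Thus $\rho(k)\ge c/k$ and $\mathcal B<\infty$. By Theorem 1(i), its steerable profiles lie in a finite-dimensional space.

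For the original plant, $\theta=(0,1,2,3,4)$ and $\rho\equiv0$. We show that every profile is steerable. The profiles $u^*(\cdot,0)$ in (24) are dense, by the proof of Theorem 1(ii), so it remains to track such a solution. Since the spread is not small, we replace (6) by
$$U(t)=v(t+\tau_1-T)-\frac{p_1+\alpha}{b_1}Z(t),\qquad Z(t)=\langle u(t)-u^*(t-T),e_1\rangle.$$
Here $p_2<0<p_1$ and $p_1\tau_r<0.8$. Take $\alpha>0$ with $(p_1+\alpha)\tau_r\le0.9$. For $t\ge\tau_r$, the periodicity of $v$ gives
$$\dot Z=\mathcal P\dot Z-\alpha Z,\qquad (\mathcal Pg)(t)=(p_1+\alpha)\int_{t-\tau(t)}^tg.$$

Define $m=1$ on $[0,\tau_r)$ and $m=1+\mathcal Pm$ afterwards, so that $1\le m\le10$. Put $w=\dot Z+\alpha mZ$. For $t\ge\tau_r$,
$$w-\mathcal Pw=\alpha\big(Z\,\mathcal Pm-\mathcal P(mZ)\big),$$
and the right side has modulus at most $C\alpha\sup_{[t-\tau_r,t]}|\dot Z|$. In the norm $\|g\|_*=\sup_{[0,T]}e^{\alpha t/2}|g(t)|$ we obtain
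$$\|w\|_*\le B+(0.9+C\alpha)\|w\|_*+C\alpha^2\|Z\|_*,\qquad \|Z\|_*\le B+\frac2\alpha\|w\|_*,$$
with $B$ independent of $T$ and of the path. For small $\alpha$, these inequalities bound $\|Z\|_*$ uniformly. Hence $Z$ and the boundary error decay exponentially, and so do the errors in the stable modes. Therefore $u(T)\to u^*(\cdot,0)$, uniformly over the paths.

With $u^*=0$, the same argument also applies to the modified plant, since $p_1/\sqrt2<0.8$. Both plants are thus exponentially stabilizable on every path, although only the original one can be steered to every profile.

## 6 Conclusion

Under an irreducible finite-state Markov input delay, robustness of regulation does not in general extend to robustness of steering. For stable plants, or for a small spread of the delays, all profiles are steerable exactly when the Brjuno condition fails. When the condition holds, every causal controller is confined to finitely many directions, and the worst-case error over the unit ball of $H_0^1$ decreases only logarithmically with the size of the perturbation. We have not characterized the steerable set of a general unstable plant with a large spread and non-Brjuno delays, where stabilizability itself is in question.

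## Appendix A. Proof of Lemma 1

Let $\zeta(t)=t^{M+1}(1-t)^{M+1}$ on $[0,1]$ and $\zeta=0$ elsewhere, so that $\zeta\in C^M(\mathbb R)$. Since $p_n\le\lambda$,
$$I_n:=\int_0^1\zeta(t)e^{-p_nt}dt\ge e^{-CM}.$$
Let $\Pi$ be the polynomial of degree less than $M$ with $\Pi(p_n)=\alpha_ne^{p_n\tau_1}/I_n$, and set $\gamma=\Pi(d/dt)\zeta$. Integration by parts gives the required moments.

The nodes $p_n$ are more than one apart and have modulus at most $CM^2$. Lagrange's formula therefore bounds the coefficients of $\Pi$ by $(CM^2)^M\max_n|\alpha_n|$. The derivatives of $\zeta$ up to order $M$ are bounded by $(CM)^M$. The estimate follows. ∎

## Appendix B. Proof of Lemma 3

Let $\nu(x)=\min\{k\ge1:\rho(k)\le e^{-x}\}$. This function is nondecreasing, and it is finite by Dirichlet's approximation theorem. Since $1/\nu=\sum_{n\ge\nu}1/(n(n+1))$, Tonelli's theorem gives $\mathcal B=\int_0^\infty dx/\nu(x)$. Hence, for every $b>0$,
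$$\mathcal B<\infty\iff\sum_{m\ge0}\frac{2^m}{\nu(b2^m)}<\infty. \tag{B.1}$$
We also use $\rho(k\pm k')\le\rho(k)+\rho(k')$.

(a) Let $k$ be the difference of two distinct elements of $\mathcal Z_A\cap[4^m,4^{m+1})$. For large $m$, it satisfies $\rho(k)\le2e^{-A2^m}\le e^{-A2^{m-1}}$. This block therefore has at most $1+4^{m+1}/\nu(A2^{m-1})$ elements. Each contributes at most $2^{-m}$ to the series, which converges by (B.1).

(b) Let $a_m=\nu((2A+2)2^m)$. Every positive multiple $k<2\cdot4^m$ of $a_m$ belongs to $\mathcal Z_A$, because
$$\rho(k)\le4^{m+1}e^{-(2A+2)2^m}\le e^{-2A2^m}\le e^{-A\sqrt k}.$$
Let $a_m'$ be the least multiple of $a_m$ that is at least $2^m$, so that $a_m'\le2^m+a_m$. For each $m\ge0$, select the multiples of $a_m'$ in $[4^m,2\cdot4^m)$. Their square roots are at least $1/3$ apart, both within a block and between blocks. Block $m$ contributes at least
$$2^{-m-1}\Big(\frac{4^m}{2^m+a_m}-1\Big)\ge\frac14\min\Big(1,\frac{2^m}{a_m}\Big)-2^{-m-1}$$
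to the series. The total diverges by (B.1). ∎

## Appendix C. Proof of Lemma 7

Let $a$ run over the zeros of $G$, with multiplicity. The Blaschke factorization gives $\sum_a\operatorname{Re}a/(1+|a|^2)<\infty$ and
$$-\log|G(w)|=h(w)+\sum_ag(w,a),\qquad g(w,a)=\frac12\log\Big(1+\frac{4\operatorname{Re}w\operatorname{Re}a}{|w-a|^2}\Big),$$
where $h\ge0$ is harmonic.

Let $|w|\ge1$ and $|\arg w|\le\pi/3$. Harnack's inequality gives $h(w)\le8h(1)|w|$. Call $a$ *near* $w$ if $|w-a|<|w|/4$. For the other zeros, $1+|a|^2\le41|w-a|^2$, and so $g(w,a)\le82|w|\operatorname{Re}a/(1+|a|^2)$. Thus $h$ and these zeros together contribute at most $C_G|w|$. With $A_G=C_G+1$, the hypothesis implies
$$\sum_{a\text{ near }w_m}g(w_m,a)\ge|w_m|. \tag{C.1}$$

A zero near $w_m$ satisfies $\frac34|w_m|\le|a|\le\frac54|w_m|$ and $\operatorname{Re}a\ge|a|/5$. By the Blaschke condition, $\sum1/|a|<\infty$ over the zeros that are near some $w_m$.

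Let $s\in(0,1/2]$ be a lower bound for the gaps $|w_{m+1}|-|w_m|$. Each zero lies at distance less than $s/2$ from at most one $w_m$, and it is then near that point. Such points therefore contribute a finite amount to $\sum1/|w_m|$, and we discard them.

Fix a zero $a$, and order the remaining points by their distance from $a$. The $i$th distance is at least $si/4$. Consequently,
$$\sum_{m:\ a\text{ near }w_m}g(w_m,a)\le\frac12\sum_{i\ge1}\log\Big(1+\frac{C_s|a|^2}{i^2}\Big)\le C_s'|a|.$$
Dividing (C.1) by $|w_m|^2$ and summing over the remaining points gives
$$\sum_m\frac1{|w_m|}\le\sum_a\ \sum_{m:\ a\text{ near }w_m}\frac{g(w_m,a)}{|w_m|^2}\le2C_s'\sum_a\frac1{|a|}<\infty,$$
where $a$ runs over the zeros near some $w_m$. ∎
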